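# Beyond Independent Levels: Stratified MLMC Compression and a Tight Bound for Sparse Binary Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Multilevel Monte Carlo (MLMC) compressor of Zukerman, Hamoud and Levy, each of $M$ machines draws its compression level independently. The variance of the average therefore decays only as $1/M$, even when all gradients coincide. We study how much a shared random seed can help in one round, when each machine sends at most $s$ coordinates and the server averages the messages.

For Top-$k$, we stratify the draws across machines without communication and without changing the law of any single draw. Our main result then gives the exact limit of such gains on sparse binary gradients. Suppose the supports have size $K=(1-\varepsilon)Ms\ge 2s$ and differ from a common support in at most a fraction $\delta\ge 1/K$ of their entries, in dimension at least $1000(Ms)^2$. The minimax mean squared error is the MLMC variance times
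$$\Theta\Big(\delta\Big[1+\log_{s+1}\frac{1}{\max\{\delta,\varepsilon\}}\Big]\Big).$$
The lower bound covers every sparsifier, biased or not. It also determines the optimal update cost of history-independent allocation over a large universe, removing a $\log\log$ factor from the best lower bound we know of.

## 1. Introduction

Gradient sparsification lets many machines train a model while each transmits only a few coordinates. Zukerman et al. (2025) use MLMC to make the popular Top-$k$ sparsifier unbiased. A machine draws a level from a distribution adapted to its gradient and sends the corresponding rescaled residual. Their Lemma 3.4 identifies the level distribution that minimizes the variance of one machine.

The server, however, uses the average of $M$ messages, and the variance of that average also depends on how the draws are coupled. With independent draws, several machines send the same coordinate while other coordinates are missed. Classical MLMC avoids this waste by dividing its samples among the levels in advance. Here that remedy is not directly available, because each machine has its own level distribution and does not know the others.

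We show how much of the waste a shared seed can remove. Our contributions are the following.

- **Stratified draws.** We give an unbiased coupling of the MLMC draws for arbitrary gradients (Theorem 3.3). Suppose the gradients are at average relative $\ell_1$ distance $\delta$ from a vector with exponentially decaying entries, and have at most twice its $\ell_1$ norm. For a fixed decay rate and message size, the variance bound improves from order $1/M$ to order $\delta/M+\log^2 M/M^2$ (Corollary 3.4).
- **A tight limit.** For sparse binary gradients in high dimension and an averaging server, we determine the minimax error of all sparsifiers up to absolute constants (Theorem 4.1). When the support nearly fills the total budget $Ms$, a hard cap on the message size costs a logarithmic factor. This factor disappears if the cap holds only in expectation.
- **History-independent allocation.** Storing $(1-\varepsilon)n\ge n/2$ items from a large universe in $n$ cells, with a layout that depends only on the current set and a seed, takes $\Theta(1+\log\min\{1/\varepsilon,n\})$ expected moves per replacement. We obtain the tight bound for bins of any capacity as well (Corollary 4.4).

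### 1.1 Related Work

**Unbiased sparsification and MLMC.** Optimal unbiased sparsification of a single vector is well understood (Wangni et al., 2018; Barnes et al., 2024). Stratifying the levels of an unbiased multilevel estimator is due to Vihola (2018), in the case where all samples have the same level distribution. Iosub & Levy (2026) reduce compression noise in a complementary way, by changing the vector that is compressed.

**Correlated compressors.** Permutation compressors (Szlendak et al., 2022) divide the coordinates among the machines without looking at the gradients. They recover identical gradients exactly only when $Ms\ge d$. Correlated quantization (Suresh et al., 2022) makes the error depend on the dispersion of the inputs, but applied coordinatewise it does not cap the number of nonzeros. We borrow the use of a shared random permutation from these works. Vardhan & Mazumdar (2026) give further collaborative compressors. We know of no earlier minimax bound that captures the cost of a hard sparsity cap.

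**Correlated sampling.** A shared seed can make samples from nearby distributions agree (Broder, 1997; Kleinberg & Tardos, 2002). We use the exponential race analyzed by Moulton & Jiang (2018). Naor et al. (2026) study stable rounding with a fixed total. Our Lemma 3.1 solves a relaxed version of their problem.

**History-independent allocation.** For bins of capacity one, Berger et al. (2022) achieve expected cost $O(1+\log\varepsilon^{-1})$. Kuszmaul (2023) proved a lower bound of $\Omega(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$, and we close this gap. Our upper bounds use a standard idea from this literature: two greedy runs that differ by one item keep differing by one item (Blelloch & Golovin, 2007; Berger et al., 2022).

Our lower bound sums a quadrilateral identity over scales, as in metric embedding arguments (Enflo, 1969; Newman & Rabinovich, 2003). One of its steps is an elementary relative of the theorem of Friedgut, Kalai & Naor (2002).

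## 2. Background

### 2.1 Problem Statement

Machine $i\in[M]$ holds a gradient $v_i\in\mathbb R^d$. An **$s$-sparse scheme** consists of a random seed, independent of the gradients, and maps $g_1,\dots,g_M$. Machine $i$ sends $g_i(v_i,\text{seed})\in\mathbb R^d$, which always has at most $s$ nonzero entries. Private randomness is counted as part of the seed. We write
$$\hat v=\frac1M\sum_i g_i,\qquad \bar v=\frac1M\sum_i v_i,\qquad \mathrm{MSE}=\mathbb E\|\hat v-\bar v\|^2 .$$
The scheme is *unbiased* if $\mathbb E g_i=v_i$ for every $i$. In parallel SGD with an unbiased scheme, the MSE is the amount that compression adds to the variance of the aggregated gradient.

Throughout, $n=Ms$ is the total budget and $\|\cdot\|$ is the Euclidean norm. The constant $C$ and the constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.2 MLMC Compression with Top-$k$

The level-$l$ residual of Top-$k$ is the $l$-th largest entry of $v$. With the optimal level probabilities, the MLMC estimator is $\|v\|_1X$, where $X\in\mathcal J=\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ has the law
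$$p_v\big(\mathrm{sign}(v(j))\,\mathbf e_j\big)=|v(j)|/\|v\|_1 .$$
If each machine averages $s$ draws and all draws are independent, then
$$\mathrm{MSE}=\frac1{nM}\sum_i\big(\|v_i\|_1^2-\|v_i\|^2\big).\tag{1}$$
Zukerman et al. also propose sending one segment of $s$ sorted entries. Its variance is $(\sum_l\Delta^l)^2-\|v\|^2$, where the $\Delta^l$ are the norms of the segments. For binary gradients with $K\ge2s$ ones, both versions have MSE $\Theta(K^2/n)$.

### 2.3 Two Sampling Tools

A *race* uses independent standard exponential variables $(E_j)_{j\in\mathcal J}$. For nonzero weights $z\in\mathbb R_+^{\mathcal J}$, its winner is $J(z)=\arg\min_j E_j/z_j$.

**Lemma 2.1.** *The winner $J(z)$ has law $z/\|z\|_1$, and*
$$\mathbb P\big(J(z)\ne J(z')\big)\le\|z-z'\|_1/\|z\|_1 .$$
*Almost surely, if $J(z)=j\ne j'=J(z')$, then $z_j>z'_j$ or $z'_{j'}>z_{j'}$.*

These facts are known, and App. A recalls the proof.

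**Lemma 2.2** (Hoeffding, 1951). *Let $\pi$ be a uniform permutation of $[N]$, with $N\ge2$. For any vectors $y_{bt}$ and $y_t$, the total variance of $\sum_b y_{b,\pi(b)}$ is at most $\frac1{N-1}\sum_{b,t}\|y_{bt}-y_t\|^2$.*

Hoeffding's formula gives the variance as $1/(N-1)$ times the squared norm of the doubly centered array. The stated form follows because double centering is an orthogonal projection that annihilates arrays depending only on $t$.

## 3. Stratified MLMC Compression

If all machines had the same level distribution, they could fill one urn with $n$ balls in the right proportions and draw without replacement. This suggests the following question:

> *Can machines obtain the benefit of drawing from one urn when each knows only its own gradient?*

In our scheme, every machine simulates the whole urn using its own distribution. The shared seed keeps the simulations close.

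**Algorithm 1: Stratified MLMC-Top-$k$, at machine $i$**

**Input:** $v_i\neq 0$ and $p=p_{v_i}$. All underlying random variables are independent and shared by the machines.

1. **Round.** Set $B_j=\lfloor np_j+U_j\rfloor$, with $U_j$ uniform on $[0,1)$. Create the balls $(j,1),\dots,(j,B_j)$ of color $j$.
2. **Trim.** Every possible ball has a uniform random priority. If $\|B\|_1>n$, keep the $n$ balls of smallest priority. Let $Q$ count the removed balls by color, and let $\nu=\mathbb EQ$.
3. **Top up.** If $\|B\|_1<n$, add $n-\|B\|_1$ balls of color $J(\nu)$. Call the resulting count vector $N(p)$.
4. **Empty the urn.** Set $N_n=N(p)$. For $t=n,\dots,1$, use a fresh race to draw $X_t(p)=J(N_t)$. Remove one ball of that color to get $N_{t-1}$.
5. **Send.** For a uniform permutation $\pi$ of $[n]$, send
$$g_i=\frac{\|v_i\|_1}{s}\sum_{b=(i-1)s+1}^{is}X_{\pi(b)}(p).$$

Write $\{x\}$ for the fractional part of $x$, and define
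$$\rho(p)=\frac1n\sum_j\{np_j\}(1-\{np_j\}),\qquad \varphi(p)=\frac1n\sum_j\min\{1,np_j\},\qquad \psi(x)=x\log\frac ex .$$
The quantity $\rho$ measures rounding error, and $n\varphi$ is the effective number of levels. We have $\rho\le\varphi$ and $1/n\le\varphi\le1$. The function $\psi$, with $\psi(0)=0$, is increasing and concave on $[0,1]$.

The first lemma shows that the urn is filled accurately and stably.

**Lemma 3.1.** *The vector $N(p)$ has total $n$, vanishes outside the support of $p$, and satisfies*
$$\mathbb EN(p)=np,\qquad \mathbb E\|N(p)-np\|^2\le4n\rho(p),\qquad \mathbb E\|N(p)-N(p')\|_1\le5n\|p-p'\|_1 .$$

The second shows that two nearby urns are emptied in nearly the same order.

**Lemma 3.2.** *Each $X_t(p)$ has law $p$. If $\eta=\|p-p'\|_1$, then*
$$\frac1n\sum_{t=1}^n\mathbb P\big(X_t(p)\ne X_t(p')\big)\le12\eta+6\psi\big(\min\{\eta,\varphi(p)\}\big).$$

The proofs are in Apps. B and C. Together the lemmas give the following guarantee, proved in App. D.

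**Theorem 3.3.** *Algorithm 1 is an unbiased $s$-sparse scheme. Let $n\ge2$, and let $w$ be any vector with $0<\|v_i\|_1\le2\|w\|_1$ for all $i$. Put $\delta=\frac1M\sum_i\|v_i-w\|_1/\|w\|_1$. Then*
$$\mathrm{MSE}\le C\,\frac{\|w\|_1^2}{n}\Big[\rho(p_w)+\delta+\psi\big(\min\{\delta,\varphi(p_w)\}\big)\Big].$$

The algorithm knows neither $w$ nor $\delta$. For $s=1$, each message has exactly the law prescribed by Zukerman et al.

The term $\rho$ is unavoidable for any coupling of these draws, even one that uses communication. If all $v_i$ lie on the probability simplex and $w=\bar v$, then $n\hat v$ is an integer vector with mean $nw$. Hence $\mathrm{MSE}\ge\rho(p_w)/n$. Section 4 shows that the logarithm in $\psi$ cannot be removed either.

### 3.1 Special Case Analysis

Assumption 3.5 of Zukerman et al. states that the sorted magnitudes of a gradient are proportional to $e^{-rj/2}$. In the regime $rs\le1\ll rd$, their Lemma 3.6 gives a relative variance of order $1/(rs)$ per machine, and so $1/(rsM)$ for the average.

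**Corollary 3.4.** *In Theorem 3.3, suppose that $w$ has this profile, with $r\le1$ and $rsM\ge2$. Then*
$$\mathrm{MSE}\le C\,\frac{\|w\|^2}{rsM}\Big(\delta+\frac{\log^2(rsM)}{rsM}\Big).$$

The proof is in App. D. The gain is largest when there are many machines with similar gradients. We do not claim a better worst-case SGD rate, since $\delta$ need not be small near a stationary point.

## 4. The Limit of Coordination

We now allow arbitrary probabilities, arbitrary weights and bias. Call a subset of $[d]$ of size $K$ a *$K$-set*. Let $\mathcal F(K,m)$ consist of the inputs $v_i=\mathbf 1_{S_i}$ such that the $S_i$ are $K$-sets and some $K$-set $S$ satisfies $|S_i\setminus S|\le m$ for all $i$.

**Theorem 4.1.** *Let $2s\le K\le n=Ms$, $1\le m\le K$ and $d\ge1000n^2$. Then*
$$\inf_{s\text{-sparse schemes}}\ \max_{\mathcal F(K,m)}\ \mathrm{MSE}=\Theta\Big(\frac{Km}{n}\Big[1+\log_{s+1}\frac{n}{m+n-K}\Big]\Big).$$
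*The lower bound includes biased schemes. The upper bound is attained by a scheme that is unbiased on $\mathcal F(K,m)$.*

The proof is in App. G. To recover the form in the abstract, put $\delta=m/K$ and $\varepsilon=1-K/n$, and divide by the MLMC variance $\Theta(K^2/n)$. Note that $(m+n-K)/n$ lies between $\max\{\delta,\varepsilon\}$ and twice that value.

The case $s=1$ and $K=M\ge2$ illustrates the result.

| Scheme | Worst-case MSE |
|---|---|
| Independent MLMC, by (1) | $M-1$ |
| Algorithm 1, by Theorem 3.3 | $O(m\log(eM/m))$ |
| Any scheme sending at most one coordinate | $\Omega(m\log(eM/m))$ |
| Hashing, with one coordinate in expectation | at most $2m$ |

In the last row, each coordinate is hashed to one machine, which sends $M$ times its entry. The error is $\sum_j\bar v(j)(1-\bar v(j))\le\|\bar v-\mathbf 1_S\|_1\le2m$. Thus Algorithm 1 is optimal in this case, and the logarithm is the price of the hard cap.

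### 4.1 A Loss at Every Scale

For a map $F$ from $K$-sets to a Euclidean space, define
$$\mathcal E_F(m)=\mathbb E\|F(S)-F(S')\|^2,$$
where $(S,S')$ is a uniform pair of $K$-sets with $|S\setminus S'|=m$.

**Lemma 4.2.** *Let $K\le n$ and $d\ge1000n^2$.*

*(a) If $2m\le K$, then $\mathcal E_F(2m)\le2\mathcal E_F(m)$ for every $F$.*

*(b) Let $f_1,\dots,f_n$ map $K$-sets to $[d]\cup\{\bot\}$. Put $F=(\mathbf e_{f_1},\dots,\mathbf e_{f_n})$, where the $\mathbf e_y$, including $\mathbf e_\bot$, are orthonormal. For a uniform $K$-set $S$, define the waste*
$$W=n-\mathbb E\,\big|S\cap\{f_1(S),\dots,f_n(S)\}\big| .$$
*If $\max\{1,2W\}\le m\le K$, then $\mathcal E_F(m)\ge\frac{m}{500}\log_2\frac{K}{2m}$.*

We call the $f_a$ *slots*. The idea is to reveal all but $2m$ elements of $S$. If little is wasted, then order $m$ slots must still be undecided. An undecided slot depends symmetrically on the two halves of the hidden elements, and a parity argument shows that this dependence cannot be additive. Each such slot therefore contributes a constant to the gap in (a). The gaps accumulate over all dyadic scales. The proof is in App. E.

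### 4.2 History-Independent Allocation

An *allocation rule* uses a random seed to partition each $K$-set $S$ into bins $A_1(S),\dots,A_M(S)$ of size at most $s$. The upper bound in Theorem 4.1 rests on the following rule, constructed in App. F.

**Lemma 4.3.** *Let $n/2\le K\le n$. There is an allocation rule such that, whenever $1\le m\le K$ and $|S\setminus S'|\le m$,*
$$\mathbb E\sum_a|A_a(S)\triangle A_a(S')|\le Cm\Big[1+\log_{s+1}\frac n{m+n-K}\Big].$$

The *update cost* of a rule is the maximum of the left side over pairs with $|S\setminus S'|=1$. It counts the expected insertions into and removals from bins when one item is replaced.

**Corollary 4.4.** *If $\max\{2s,n/2\}\le K\le n$ and $d\ge1000n^2$, the optimal update cost is*
$$\Theta\Big(1+\log_{s+1}\frac n{n-K+1}\Big).$$

For $s=1$, this shows that the logarithmic upper bound of Berger et al. (2022) is optimal.

## 5. Conclusions

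Level probabilities that are optimal for each machine leave room for a large improvement in the average, and a shared seed suffices to obtain it. For sparse binary gradients in high dimension and an averaging server, we determined the best possible improvement up to constants. The lower bound concerns one round with a hard sparsity cap. It does not cover nonlinear decoding of arbitrary bit strings, or information carried over from earlier rounds.

## A. Proof of Lemma 2.1

The law of the winner is the standard formula for a minimum of exponential variables. If $z_j,z'_j>0$, integrating over $E_j$ gives
$$\mathbb P\big(J(z)=J(z')=j\big)=\Big(\sum_l\max\Big\{\frac{z_l}{z_j},\frac{z'_l}{z'_j}\Big\}\Big)^{-1}\ge\frac{\min\{z_j,z'_j\}}{\sum_l\max\{z_l,z'_l\}} .$$
Summing over $j$ bounds the probability of disagreement by $\|z-z'\|_1/\sum_l\max\{z_l,z'_l\}$, which implies the stated bound.

For the last claim, suppose that $z_j\le z'_j$ and $z'_{j'}\le z_{j'}$. Then
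$$E_j/z'_j\le E_j/z_j<E_{j'}/z_{j'}\le E_{j'}/z'_{j'},$$
which contradicts $J(z')=j'$. ∎

## B. Proof of Lemma 3.1

Write $\mathbf 1_j\in\mathbb R^{\mathcal J}$ for the count vector of one ball of color $j$. With $L=(n-\|B\|_1)_+$, we have
$$N=B-Q+L\,\mathbf 1_{J(\nu)} .$$

**Mean.** Since $\mathbb EB=np$, we have $\mathbb EL=\mathbb E(\|B\|_1-n)_+=\|\nu\|_1$. In particular, Step 3 is almost surely not needed when $\nu=0$. The race is independent of $L$, so $\mathbb EN=np-\nu+\nu=np$. The claims about the total and the support are immediate.

**Variance.** The $B_j$ are independent, with variances $\{np_j\}(1-\{np_j\})$. Hence
$$\mathbb E\|B-np\|^2=\mathbb E(\|B\|_1-n)^2=n\rho(p).$$
Since $\|N-B\|\le|\,\|B\|_1-n\,|$, the triangle inequality gives $\mathbb E\|N-np\|^2\le4n\rho(p)$.

**Stability.** Let $h=n\|p-p'\|_1$, and use primes for the run on $p'$. Rounding is monotone, so $\mathbb E\|B-B'\|_1=h$. It follows that $\mathbb E|L-L'|\le h$.

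Adding one ball before Step 2 adds at most one ball to the removed set and takes none out of it. Passing through the coordinatewise minimum of $B$ and $B'$ gives $\|Q-Q'\|_1\le\|B-B'\|_1$. Therefore $\|\nu-\nu'\|_1\le h$.

If $\nu$ and $\nu'$ are nonzero, Lemma 2.1 yields
$$\mathbb E\big\|L\mathbf 1_{J(\nu)}-L'\mathbf 1_{J(\nu')}\big\|_1\le\mathbb E|L-L'|+2\,\mathbb EL\cdot\frac{h}{\|\nu\|_1}\le3h .$$
Otherwise $L$ or $L'$ vanishes almost surely, and the left side is at most $h$. The three parts of $N$ thus contribute at most $h+h+3h$. ∎

## C. Proof of Lemma 3.2

Step 4 samples without replacement, so $N_t/t$ is a martingale as $t$ decreases. By Lemma 3.1, $\mathbb EN_t=tp$, and $X_t(p)$ has law $p$.

Use primes for the run on $p'$. Put $D_t=N_t-N'_t$, $q_t=\mathbb P(X_t\ne X'_t)$ and $\varphi=\varphi(p)$. Lemma 2.1 gives
$$q_t\le\mathbb E\|D_t\|_1/t.\tag{2}$$

**Case $\eta\le\varphi$.** If $X_t=j\ne j'=X'_t$, then $D_{t-1}=D_t-\mathbf 1_j+\mathbf 1_{j'}$. By Lemma 2.1, $D_t(j)>0$ or $D_t(j')<0$. So $\|D_t\|_1$ never increases, and $\mathbb E\|D_t\|_1\le5n\eta$ by Lemma 3.1. Hence
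$$\sum_tq_t\le5\int_0^n\min\{1,n\eta/t\}\,dt=5n\psi(\eta).$$

**Case $\eta>\varphi$.** Consider the martingale $\Xi_t=D_t/t-D_n/n$. Its increments are
$$\Xi_{t-1}-\Xi_t=\frac{D_t/t-(\mathbf 1_{X_t}-\mathbf 1_{X'_t})}{t-1}.$$
The numerator is a centered version of a vector with second moment $2q_t$. Therefore
$$\mathbb E\|\Xi_t\|^2\le\sum_{u>t}\frac{2q_u}{(u-1)^2}.$$

Let $H=\{j:np_j\ge1\}$. Then $|H|\le n\varphi$ and $p(H^c)\le\varphi$. The colors outside $H$ contribute at most $p(H^c)+p'(H^c)\le2\varphi+\eta$ to (2). The colors in $H$ contribute at most $5\eta+(n\varphi\,\mathbb E\|\Xi_t\|^2)^{1/2}$. By the AM–GM inequality,
$$q_t\le6\eta+2\varphi+\frac{n\varphi}t+\frac t4\sum_{u>t}\frac{2q_u}{(u-1)^2}.$$

Sum this over $t>t_0=\lceil n\varphi\rceil$. The last term contributes at most
$$\sum_{u>t_0}\frac{u\,q_u}{4(u-1)}\le\frac12\sum_{u>t_0}q_u .$$
Rearranging gives $\sum_{t>t_0}q_t\le2n\big(6\eta+2\varphi+\varphi\log(1/\varphi)\big)$. The remaining terms contribute at most $t_0\le2n\varphi$. The total is at most $n(12\eta+6\psi(\varphi))$. ∎

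## D. Proofs of Theorem 3.3 and Corollary 3.4

**Theorem 3.3.** Sparsity is clear, and unbiasedness follows from Lemma 3.2.

Index the $n$ draws by $b$, and let $v_b$ be the gradient of the machine that makes draw $b$. Put
$$a_b=\|v_b\|_1,\quad p_b=p_{v_b},\quad a=\|w\|_1,\quad p=p_w,\quad \delta_b=\|v_b-w\|_1/a .$$
The $\delta_b$ have average $\delta$. Since $a_b\le2a$, we have $(a_b-a)^2\le a^2\delta_b$. Also,
$$\|p_b-p\|_1=\|v_b/a_b-w/a\|_1\le2\delta_b .$$

Condition $\hat v=\frac1n\sum_ba_bX_{\pi(b)}(p_b)$ on everything except $\pi$. The conditional mean is the average over $b$ of $\frac{a_b}n\sum_tX_t(p_b)$. The vectors in the support of $p_b$ are orthonormal, and $\rho$ is 1-Lipschitz in $\ell_1$. By convexity and Lemma 3.1, the conditional mean has mean squared error at most
$$\frac1n\sum_b\frac{4a_b^2\rho(p_b)}n\le\frac{16a^2}n\big(\rho(p)+2\delta\big).$$

For the conditional variance, apply Lemma 2.2 with $y_{bt}=a_bX_t(p_b)/n$ and $y_t=aX_t(p)/n$. We have
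$$n^2\|y_{bt}-y_t\|^2\le2(a_b-a)^2+8a^2\,\mathbf 1\{X_t(p_b)\ne X_t(p)\}.$$
Let $\Psi(\eta)$ denote the bound in Lemma 3.2. It is nondecreasing and concave, and $\Psi(0)=0$. By Jensen's inequality, the expected conditional variance is at most
$$\frac{a^2}{n-1}\big(2\delta+8\Psi(2\delta)\big)\le\frac{2a^2}n\big(2\delta+16\Psi(\delta)\big).$$
Adding the two contributions proves the theorem. ∎

**Corollary 3.4.** Summing the geometric series gives $\|w\|_1^2\le\coth(r/4)\|w\|^2\le5\|w\|^2/r$. The mass of $p_w$ outside its $l$ largest entries is at most $e^{-rl/2}$, so $n\varphi(p_w)\le l+ne^{-rl/2}$. Taking $l=\lceil(2/r)\log(rn)\rceil$ gives
$$\rho(p_w)\le\varphi(p_w)=O\Big(\frac{\log(rn)}{rn}\Big),\qquad \psi(\varphi(p_w))=O\Big(\frac{\log^2(rn)}{rn}\Big).$$
Substitute these bounds into Theorem 3.3. ∎

## E. Proof of Lemma 4.2

Fix an integer $t$ with $1\le t\le K/2$. Choose uniformly at random disjoint sets $Z,Y_1,\dots,Y_8\subset[d]$ with $|Z|=K-2t$ and $|Y_i|=t$. Write $S_{ij}=Z\cup Y_i\cup Y_j$.

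The cycle $S_{12},S_{23},S_{34},S_{41}$ has four sides that are uniform pairs at distance $t$. Its two diagonals are uniform pairs at distance $2t$. Euler's quadrilateral identity, which follows by expanding the squares, gives
$$4\mathcal E_F(t)-2\mathcal E_F(2t)=\mathbb E\big\|F(S_{12})-F(S_{23})+F(S_{34})-F(S_{41})\big\|^2.\tag{3}$$
This proves (a).

For (b), let $\square_a$ be the component of the alternating sum in (3) that belongs to slot $a$. It is an integer vector whose entries sum to zero, so $\|\square_a\|^2\ge2$ unless $\square_a=0$. Hence
$$2\mathcal E_F(t)-\mathcal E_F(2t)\ge\sum_a\mathbb P(\square_a\ne0).\tag{4}$$

Condition on $Z$. Call slot $a$ *settled* if $f_a(S_{12})$ takes some value, its *default*, with conditional probability at least $3/4$.

**Step 1: many slots are unsettled.** The waste at $S=S_{12}$ equals
$$\#\{a:f_a(S)\notin S\}+\sum_{y\in S}\big(\#\{a:f_a(S)=y\}-1\big)_+ .$$
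Let $W_Z$ be its conditional expectation.

A fixed value outside $Z$ belongs to $S$ with probability at most $K/(d-K)\le1/4$. So a settled slot whose default is outside $Z$ contributes at least $1/2$ to the expectation of the first term.

Suppose $y\in Z$ is the default of $c$ slots. Its expected contribution to the second term is at least $\max\{0,\frac34c-1\}\ge\frac12(c-1)$.

Adding these contributions gives $W_Z\ge\frac12(\#\text{settled}-|Z|)$. Since $n\ge K$,
$$\#\text{unsettled}\ge2t-2W_Z.\tag{5}$$

**Step 2: an unsettled slot has $\mathbb P(\square_a\ne0\mid Z)\ge1/250$.** There is a set $\mathcal V$ of values with $\mathbb P(f_a(S_{12})\in\mathcal V\mid Z)\in[1/4,3/4]$. To find it, take a single value of probability at least $1/4$ if one exists. Otherwise, add values until their total probability reaches $1/4$.

Put $h_{ij}=\mathbf 1\{f_a(S_{ij})\in\mathcal V\}$, and consider the event
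$$h_{12}=h_{34}=1,\qquad h_{56}=h_{78}=0.\tag{6}$$
If $Y_1\cup Y_2$, $Y_3\cup Y_4$, $Y_5\cup Y_6$ and $Y_7\cup Y_8$ were independent uniform $2t$-subsets of $[d]\setminus Z$, then (6) would have probability at least $(3/16)^2$. Such independent sets fail to be disjoint with probability at most $6K^2/(d-K)\le6/999$. Conditioning on disjointness gives their true law. So (6) has probability at least
$$\frac9{256}-\frac6{999}\ge\frac7{250}.$$

Now consider the following seven identities:
$$h_{12}+h_{34}=h_{13}+h_{24},\qquad h_{12}+h_{34}=h_{14}+h_{23},$$
$$h_{56}+h_{78}=h_{57}+h_{68},\qquad h_{56}+h_{78}=h_{58}+h_{67},$$
$$h_{12}+h_{56}=h_{15}+h_{26},\qquad h_{23}+h_{67}=h_{26}+h_{37},\qquad h_{13}+h_{57}=h_{15}+h_{37}.$$
On the event (6), the first four force $h_{13}=h_{23}=1$ and $h_{57}=h_{67}=0$. The last three then add up to $3=2(h_{15}+h_{26}+h_{37})$, which is impossible. So at least one identity fails whenever (6) occurs.

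Each identity says that an alternating sum around a cycle on four blocks vanishes. The blocks are exchangeable, and $h_{ij}$ is a linear function of $\mathbf e_{f_a(S_{ij})}$. Thus each identity fails with probability at most $\mathbb P(\square_a\ne0\mid Z)$. A union bound completes Step 2.

**Step 3: summing over scales.** Combine (4), (5) and Step 2, and average over $Z$. This gives $2\mathcal E_F(t)-\mathcal E_F(2t)\ge(2t-2W)/250$. For $t\ge2W$, it follows that
$$\frac{\mathcal E_F(t)}t-\frac{\mathcal E_F(2t)}{2t}\ge\frac1{500}.$$
Sum over the values $t=m,2m,4m,\dots$ with $2t\le K$. There are $\lfloor\log_2(K/m)\rfloor\ge\log_2\frac K{2m}$ of them, and the left sides telescope to at most $\mathcal E_F(m)/m$. ∎

## F. Proof of Lemma 4.3

Let $g=n-K$ be the spare capacity. Put
$$\theta=\min\{1/2,s^{-1/2}\},\qquad M_*=\max\{1,\lceil2g/s\rceil\}\le M .$$
Define $M_0=M$ and $M_{l+1}=\max\{\lceil\theta M_l\rceil,M_*\}$. By induction, $M_l\le\max\{\theta^lM+2,M_*\}$.

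**The rule.** Phase $l$ is run if $M_l>M_*$. It starts with $M_l$ empty bins and a pool of $P_l=sM_l-g\ge sM_l/2$ items. It fills a fixed set of $M_l-M_{l+1}$ bins completely, using fresh randomness.

1. Each item is offered, independently, to at most one of these bins, with probability $s/P_l$ for each bin. These probabilities sum to less than one because $P_{l+1}>0$. A bin puts its smallest offered items, up to $s$ of them, in its first positions. All other items stay in the pool.
2. The vacant positions of these bins are processed in a fixed order. Each position has its own uniform random ranking of $[d]$ and takes its favorite item from the pool.

After the phases, $M_*$ bins remain. If $M_*=1$, that bin takes the pool. Otherwise, each item has its own uniform random ranking of the remaining positions. The items, in increasing order, take their favorite free position.

**One extra item.** Compare the runs on a $K$-set $S$ and on $S\cup\{z\}$, using the same seed and the same parameters $P_l$. We show that after each phase the second pool is the first pool plus one item.

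Assume this holds at the start of a phase. In step 1 there are three possibilities.

- The extra item stays in the pool.
- It displaces an item, which becomes the new extra item.
- It fills a position that is vacant in the first run. The pools then agree until the first run fills that position in step 2. The item taken there becomes the new extra item.

These possibilities account for at most one replacement in the bins.

At a position that is vacant in both runs, the choices differ only if the second run picks the extra item. This has conditional probability at most $1/P_{l+1}$. When it happens, the item picked by the first run becomes the new extra item. This proves the claim about the pools.

In the first run, a bin receives a binomial number of offers with mean $s$, so its expected number of vacancies is at most $\sqrt s/2$. The expected number of replacements in the phase is therefore at most
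$$1+\frac{M_l\sqrt s/2}{\theta sM_l/2}\le3 .$$
So each phase contributes at most $6$ to the expected symmetric difference.

Now consider the final stage. If $M_*=1$, it contributes $1$. Otherwise $g>s/2$, so $sM_*<2g+s<4g$, and the first run places at most $3g$ items. Once the extra item is placed, the two sets of free positions differ by exactly one position, and this remains true. Each later item chooses differently with probability at most $1/g$. The final stage thus contributes at most $1+2\cdot3=7$.

**Up to $m$ replacements.** A single replacement is handled by comparing both sets with their union. By the triangle inequality, up to $m$ replacements cost at most $12m$ per phase and $14m$ in the final stage.

Let $l=\lceil\log_{1/\theta}\frac n{m+g}\rceil$, so that $M_l\le\max\{(m+g)/s+2,M_*\}$.

- If $m\ge\max\{s,g\}$, the bins that remain after the first $l$ phases have total capacity at most $4m$. They contribute at most $8m$.
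- Otherwise $M_l\le M_*+3\le4M_*$, so at most two further phases are run.

In both cases the total is at most $12m(l+2)+14m$. Since $\log(1/\theta)=\Theta(\log(s+1))$, the lemma follows. ∎

## G. Proofs of Theorem 4.1 and Corollary 4.4

### G.1 Upper Bound

If $K\ge n/2$, put $M'=M$. Otherwise put $M'=\lfloor2K/s\rfloor\le M$, so that $3K/2\le sM'\le2K$. Take the rule of Lemma 4.3 with $M'$ bins. In the second case its bound is $O(m)$.

Let $G=\lfloor M/M'\rfloor\ge n/(4K)$. Define maps $\phi_1,\dots,\phi_M$ by listing each map $S\mapsto\mathbf 1_{A_a(S)}/G$ exactly $G$ times and padding with zero maps. Then $\sum_t\phi_t(S)=\mathbf 1_S$.

Machine $i$ sends $M\phi_{\pi(i)}(S_i)$, where $\pi$ is a uniform permutation of $[M]$. The message is $s$-sparse, and it is unbiased conditionally on the seed of the rule. Let $S$ be the common set in the definition of $\mathcal F(K,m)$. Lemma 2.2 gives
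$$\mathrm{MSE}\le\frac1{(M-1)G}\sum_i\mathbb E\sum_a|A_a(S_i)\triangle A_a(S)|.\tag{7}$$
The assumption $2s\le K\le Ms$ implies $M\ge2$, so Lemma 4.3 gives the upper bound.

### G.2 Lower Bound

Consider a scheme whose MSE is at most $R<\infty$ on $\mathcal F(K,m)$. Write $q_i(S)=g_i(\mathbf 1_S,\text{seed})/M$ and $q=(q_1,\dots,q_M)$. The inputs on which all machines hold the same set belong to the class. Hence
$$\mathrm{err}(S):=\Big\|\sum_iq_i(S)-\mathbf 1_S\Big\|^2\quad\text{satisfies}\quad\mathbb E\,\mathrm{err}(S)\le R .\tag{8}$$

**Step 1: an accurate scheme is stable.** Draw a uniform pair $(S,S')$ with $|S\setminus S'|=m$. Put $u=\mathbf 1_S-\mathbf 1_{S'}$ and $\Delta_i=q_i(S)-q_i(S')$. Give each machine $S$ or $S'$ according to an independent fair coin. Every resulting input lies in $\mathcal F(K,m)$.

The variance of $\hat v-\bar v$ over the coins is $\frac14\sum_i\|\Delta_i-u/M\|^2$, and its expectation is at most $R$. Since $\|u\|^2=2m$, Minkowski's inequality gives
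$$\Big(\mathbb E\sum_i\|\Delta_i\|^2\Big)^{1/2}\le2\sqrt R+\sqrt{2m/M}.\tag{9}$$

**Step 2: the term without the logarithm.** By (8),
$$\mathbb E\Big\langle\sum_i\Delta_i,u\Big\rangle\ge2m-2\sqrt{2mR}.$$
Given $S$, each coordinate lies in $S\triangle S'$ with probability at most $m/K$, and the same holds given $S'$. So the expected number of pairs $(i,y)$ with $y\in S\triangle S'$ and $\Delta_i(y)\ne0$ is at most $2nm/K$. Cauchy–Schwarz and (9) yield
$$2m-2\sqrt{2mR}\le2\sqrt{2nmR/K}+2m\sqrt{s/K}.$$
Using $2s\le K\le n$, we get $(2-\sqrt2)m\le4\sqrt{2nmR/K}$. Therefore
$$R\ge\frac{Km}{100n}.\tag{10}$$

If $K<n/2$, the logarithm in the theorem is at most $1$ and we are done. From now on assume $K\ge n/2$, so that $R\ge m/200$.

Put $\Lambda=9R/m+2\le409R/m$. By (8), (9) and $M\ge2$, there is a value of the seed for which
$$\mathbb E_S\,\mathrm{err}(S)+\mathcal E_q(m)\le\Lambda m,\tag{11}$$
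where $S$ is uniform. Fix this seed.

**Step 3: from weights to sets.** Let $A_i(S)=\{y:q_i(S)(y)>1/2\}$. Call a pair $(i,y)$ *clean at $S$* if $y\in S$, machine $i$ is the only one with a nonzero entry at $y$, and that entry is at least $3/4$.

Suppose that $n_0$ elements of $S$ receive no nonzero entry and $n_1$ receive exactly one. There are at most $n$ nonzero entries, so $n_1+2(K-n_0-n_1)\le n$. That is, $n_1\ge2K-n-2n_0$.

Each of the $n_0$ elements contributes $1$ to $\mathrm{err}(S)$. Each of the $n_1$ elements whose entry is not clean contributes at least $1/16$. So at least $n-2(n-K)-16\,\mathrm{err}(S)$ pairs are clean.

Put $\beta=2(n-K)+16\Lambda m$. By (11), for uniform $S$:

- the expected number of nonzero entries that are not clean is at most $\beta$;
- $n-\mathbb E\,|S\cap\bigcup_iA_i(S)|\le\beta$.

Let $t$ be the smallest number of the form $2^jm$ that is at least $2\beta$. Then
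$$t<4\beta\le64\Lambda(m+n-K).$$
Suppose first that $t\le K$. Lemma 4.2(a) and (11) give $\mathcal E_q(t)\le\Lambda t$.

If $y\in A_i(S)\triangle A_i(S')$, then either one of the two entries is nonzero and not clean, or one is clean and the other is zero. In the second case they differ by at least $3/4$. For a uniform pair at distance $t$, this gives
$$\mathbb E\sum_i|A_i(S)\triangle A_i(S')|\le2\beta+\tfrac{16}9\Lambda t\le3\Lambda t.\tag{12}$$

**Step 4: from sets to slots.** Give machine $i$ a list of $s$ slots, each with an independent uniform ranking of $[d]$. In order, each slot takes its favorite remaining element of $A_i(S)$, or $\bot$ if none remains.

Suppose one element is added to a set of size $\ell-1<s$. Before each of the first $\ell$ slots, the two pools differ by one element. Slot $r\le\ell$ changes with probability $1/(\ell-r+1)$, and later slots do not change. The expected number of changes is at most $\sum_{j\le s}1/j\le\log_2(s+1)$.

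Passing through $A_i(S)\cap A_i(S')$ and using (12), we can fix the rankings so that the resulting $n$ slots satisfy
$$\mathcal E_F(t)\le6\Lambda t\log_2(s+1),\qquad W\le\beta\le t/2 .$$
Lemma 4.2(b) now gives
$$\log_2\frac K{2t}\le3000\,\Lambda\log_2(s+1).$$
This inequality also holds when $t>K$, because its left side is then negative.

Finally, use $K\ge n/2$, the upper bound on $t$, and $\log_2(256\Lambda)\le5\Lambda$ for $\Lambda\ge2$. We obtain
$$\log_{s+1}\frac n{m+n-K}\le3005\,\Lambda\le3005\cdot409\,\frac Rm .$$
Together with (10), this proves Theorem 4.1. ∎

### G.3 Proof of Corollary 4.4

The upper bound is Lemma 4.3 with $m=1$. Conversely, take any allocation rule with update cost $\gamma$. The construction of App. G.1, with $M'=M$ and $G=1$, turns it into an $s$-sparse scheme. By (7), this scheme has MSE at most $2\gamma$ on $\mathcal F(K,1)$. The lower bound of Theorem 4.1, with $K\ge n/2$, completes the proof. ∎
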